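# Differentially Private Synthetic Data for Gaussian Samples: A Sharp Threshold and the Limits of KD-Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kreačić et al. (2023) bounded the kernel density error of a private binning algorithm on $n$ samples from a spherical Gaussian in $\mathbb R^d$. They asked for lower bounds, and whether the rate $n^{-1/2}$ can be reached. We determine the best error of any $\epsilon$-differentially private algorithm on this input, measured by Gaussian kernel MMD to the sample. The variance is fixed and public, the mean is bounded and unknown, and $n^{-1/2}\le\epsilon\le1$.

In high dimension ($d^9\le n\le e^{d^2}$) there is a sharp threshold. The optimal error is asymptotic to $n^{-1/2}$ until $\log(\epsilon^2n)$ reaches an explicit entropy, and it falls along a Gaussian profile in a window of width $\sqrt d$. For unit variance and bandwidth the threshold is $\epsilon^2n\approx2.93^d$. We also find the exact exponent beyond the threshold when $\log n=O(d)$. Top-down algorithms that use Laplace counts on a data independent hierarchy of depth at most $e^d$, such as midpoint KD-trees, stay at $n^{-1/2}$ until $\epsilon^2n=d^{(1/2-o(1))d}$.

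In fixed dimension, with $\epsilon\ge n^{-1/3}$, the optimal error is $\Theta((\log n)^{d/4}/(\epsilon n))$. The best error of the binning algorithm, over the filtering thresholds that its analysis allows, is $\Theta\big(((\log n)^{d/2}/(\epsilon n))^{2/(d+2)}\big)$. For constant $\epsilon$, it therefore attains $O(n^{-1/2})$ only when $d=1$.

## 1 Introduction

A synthetic dataset is meant to stand in for a particular collection of sensitive records. When the records are sampled from a population, there is a natural baseline. The population itself reveals nothing about who was sampled, and its kernel distance from the sample is about $n^{-1/2}$. A release that does better must carry information about the sample. We ask when differential privacy permits this.

The question comes from Kreačić et al. (2023). They partition space, perturb the point counts, and release weighted bin centers. For Gaussian input in fixed dimension and bins of width $w$, their Theorem 6 bounds the error by a term $\tilde O((\epsilon nw^d)^{-1/3})$ plus a rounding term $O(w)$. Balancing the two gives $\tilde O((\epsilon n)^{-1/(d+3)})$. They leave open lower bounds for space partitioning, and ask whether their bound can be improved to $O(n^{-1/2})$. We answer this for their binning algorithm, and we find how far any private algorithm can go.

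### 1.1 Related work

Private release through kernel mean embeddings was introduced by Balog et al. (2018). Harder et al. (2021) perturb Fourier features, and Vinaroz et al. (2022) perturb Hermite features. Wagner et al. (2023) use the fast Gauss transform to answer kernel density queries with error nearly $1/(\epsilon n)$ in fixed dimension.

The closest result is due to Ding et al. (2026). For worst-case data in $[-1,1]^d$ with $d$ fixed, they place the optimal Gaussian MMD under $(\epsilon,\delta)$-privacy between $c/(\epsilon n)$ and $C_d\sqrt{\log(1/\delta)}/(\epsilon n)$. Thus the exponent of $n$ in our fixed dimension theorem is expected, and the new part is the exact logarithm. Their bounds do not determine the behavior when $d$ grows.

For subgaussian vectors with covariance $\Sigma$, the cost of private mean estimation is governed by $\operatorname{tr}\Sigma^{1/2}$ (Aumüller et al., 2024; Dagan et al., 2024). Applied formally to the kernel features of a standard Gaussian, this suggests a threshold near $4.24^d$. The true threshold, near $2.93^d$, is set by the von Neumann entropy of the covariance operator, a quantity studied by Bach (2023). Feldman et al. (2024) prove distribution dependent bounds in Wasserstein distance. Their target is the population, so their lower bounds need a neighborhood of distributions. Our target is the sample, and our lower bounds hold for a single known distribution.

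We borrow several tools. Our general lower bound is a tracing argument in the style of Bun et al. (2014) and Dwork et al. (2015). Our bound for pure private vector sums is of the type proved, with additional logarithmic factors, by Nikolov et al. (2013). The threshold profile arises as in second order source coding (Strassen, 1962). The $w^2$ bias of rounding is the correction of Sheppard (1897).

### 1.2 Our contribution

Under the assumptions of Section 2, we prove the following.

- We locate the sample size at which private synthetic data can first beat $n^{-1/2}$ in high dimension, and we find the limiting constant throughout the transition (Theorem 4).
- We find the exact error exponent when $\epsilon^2n$ and $n$ are exponential in $d$ (Theorem 5). For fixed $d$ and $\epsilon\ge n^{-1/3}$, we find the optimal error up to constants (Theorem 6).
- We determine the best rate of the binning algorithm of Kreačić et al. in fixed dimension, over all widths and all thresholds covered by their analysis (Theorem 7).
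- We show that top-down counting on a data independent hierarchy needs superexponentially many samples to beat $n^{-1/2}$, whatever the cell shapes and the post-processing (Theorem 9).

The upper bounds use pure privacy. The lower bounds of Theorems 4–6 also hold when the mean is known, for mixtures of Gaussians with the same covariance, and for $(\epsilon,\delta)$-privacy with $\delta\le n^{-3}$.

### 1.3 Background

#### 1.3.1 Kernel density and MMD

Let $K(x,y)=e^{-|x-y|^2/2}$. Other bandwidths follow by rescaling. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and put $\phi(x)=K(x,\cdot)$. Then $\|\phi(x)\|=1$ and $\|\phi(x)-\phi(y)\|\le|x-y|$. Translations of $\mathbb R^d$ act isometrically on $\mathcal H$.

We regard a weighted dataset $Q$ as a probability measure. Its kernel density is $\mathrm{KD}_Q=\int\phi\,dQ\in\mathcal H$, and
$$\|\mathrm{KD}_P-\mathrm{KD}_Q\|_\infty\le\|\mathrm{KD}_P-\mathrm{KD}_Q\|=\mathrm{MMD}(P,Q).$$

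#### 1.3.2 Differential privacy

**Definition 1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(P)\in S]\le e^\epsilon\Pr[\mathcal A(P')\in S]+\delta$ for every event $S$ and all datasets $P,P'$ that differ in one record. It is $\epsilon$-DP if this holds with $\delta=0$.

We use the Laplace mechanism, composition and post-processing in their standard forms.

## 2 Problem formulation

Fix public constants $\sigma,R>0$. The input $P=(p_1,\dots,p_n)$ consists of independent samples from $\mu_c=\mathcal N(c,\sigma^2I_d)$, where $c\in[-R,R]^d$. The output is a finite dataset with nonnegative weights. Privacy is required on all inputs. Define
$$\mathcal R(\mathcal A,c)=n\,\mathbb E\,\mathrm{MMD}^2(P,\mathcal A(P)),\qquad \mathcal R^*=\inf_{\mathcal A\ \epsilon\text{-DP}}\ \sup_c\ \mathcal R(\mathcal A,c).$$
The optimal root mean square error is $\sqrt{\mathcal R^*/n}$. Publishing $\mu_c$ itself would have risk $1-(1+2\sigma^2)^{-d/2}$. In high dimension, risk near $1$ therefore means no gain over the population.

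Throughout, $n^{-1/2}\le\epsilon\le1$, and
$$N=\epsilon^2n,\qquad L=d+\log n.$$
We write $\mathbb E_0$ for expectation under $\mu_0$ and $\Phi$ for the standard normal distribution function. Constants may depend on $\sigma$ and $R$, and on $d$ only when $d$ is fixed.

## 3 Optimal utility-privacy trade-off

### 3.1 A lower bound for all algorithms

For $f:\mathbb R^d\to\mathcal H$, put $\|f\|_2^2=\mathbb E_0\|f\|^2$ and $\|f\|_*=\sup_{\|v\|=1}\mathbb E_0|\langle v,f\rangle|$.

**Lemma 2** (Tracing bound). *Let $p_i\sim\mu_{c_i}$ be independent, with arbitrary centers $c_i$. Let $\mathcal A$ be $\epsilon$-DP, and put $\mathcal R=n\,\mathbb E\,\mathrm{MMD}^2(P,\mathcal A(P))$. If $\mathbb E_0f=0$ and $0<\|f\|_2<\infty$, then*
$$\sqrt{\mathcal R}\ \ge\ \frac{\mathbb E_0\langle f,\phi\rangle}{\|f\|_2+2\sqrt N\,\|f\|_*}.$$
*For $(\epsilon,\delta)$-DP with $\delta\le n^{-3}$, the same holds with $\sqrt{\mathcal R}+4/n$ on the left.*

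The proof is in Appendix A. The lemma applies to mixtures by conditioning on the component of each record. The term $4/n$ is negligible in all our applications.

### 3.2 Our algorithm

We split $\phi=\psi+r$. The part $\psi$ is measured privately, and the part $r$ is replaced by its population mean.

> **Algorithm 1: Centered release**
>
> *Input:* $P$, a map $\psi:\mathbb R^d\to\mathcal H$, and an $\epsilon/2$-DP routine $\mathrm{Sum}$ that estimates $\sum_i\psi(x_i)$.
>
> 1. Clip all coordinates to $[-C_1\sqrt L,C_1\sqrt L]$ and average the clipped records. Add Laplace noise of scale $b=C_2L^{5/2}/\sqrt n$ to each coordinate. Call the result $a$.
> 2. Set $\hat m=\frac1n\mathrm{Sum}(p_1-a,\dots,p_n-a)+\mathbb E_0r$.
> 3. Project $\hat m$ onto the closed convex hull of $\phi(\mathbb R^d)$. Choose $Q$ with $\mathrm{KD}_Q$ within $1/n$ of the projection.
> 4. Output $Q$ translated by $a$.

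**Lemma 3** (Trade-off of Algorithm 1). *Suppose that $n\ge L^8$, that $\|r(x)\|\le1$ for all $x$, and that $\mathrm{Sum}$ has mean squared error at most $\Delta$ on every dataset. Put $\tau=\mathbb E_0\|r\|^2$ and $\beta=\sup_{\|v\|=1}\mathbb E_0\langle v,r\rangle^2$. For suitable $C_1,C_2$, Algorithm 1 is $\epsilon$-DP and shows that*
$$\sqrt{\mathcal R^*}\le e^{1/d}\sqrt\tau+\sqrt{\Delta/n}+CL^4\big(\sqrt\beta+n^{-1/2}\big).$$

Appendix A contains the proof and the routine $\mathrm{Sum}$.

### 3.3 High dimension

Let $q\in(0,1)$ solve $q/(1-q)^2=\sigma^2$, and set
$$H=\log\frac1{1-q}+\frac q{1-q}\log\frac1q,\qquad V=\sigma^2\log^2\frac1q.$$

**Theorem 4** (Sharp threshold). *As $d\to\infty$, uniformly over $d^9\le n\le e^{d^2}$ and $n^{-1/2}\le\epsilon\le1$,*
$$\mathcal R^*=1-\Phi\!\left(\frac{\log(\epsilon^2n)-dH}{\sqrt{dV}}\right)+o(1).$$

For $\sigma=1$ we have $H=\sqrt5\,\log\frac{1+\sqrt5}2$, so $e^H\approx2.93$.

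*Proof sketch.* The full proof is in Appendix B. The eigenvalues of $\mathbb E_0\,\phi\otimes\phi$ sum to one, and they describe how the sampling fluctuation is spread over directions in $\mathcal H$.

- By Lemma 2, the fluctuation along eigenvalues well below $1/N$ is almost entirely lost.
- By Lemma 3, the fluctuation along eigenvalues well above $1/N$ is almost entirely recovered.

The central limit theorem gives the total of the eigenvalues below $1/N$. ∎

Beyond the threshold we also have to account for records at atypical distances from the mean. For $s>0$ and $\theta\ge0$, write $\nu=\theta+\frac12$ and define
$$h(\theta)=(1+\theta)\log(1+\theta)-\theta\log\theta,\qquad I(s)=\tfrac12\Big(\frac s{\sigma^2}-1-\log\frac s{\sigma^2}\Big),$$
$$B(s,\theta)=s+\tfrac12+\tfrac12\log s-\sqrt{s^2+\nu^2}+\nu\operatorname{arsinh}(\nu/s).$$

**Theorem 5** (Exact exponent). *Fix $\kappa>0$. If $d\to\infty$ with $\log(\epsilon^2n)=\kappa d+o(d)$ and $\log n=O(d)$, then $\mathcal R^*=e^{-dE(\kappa)+o(d)}$, where*
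$$E(\kappa)=\inf_{s>0,\ \theta\ge0}\Big\{B(s,\theta)-h(\theta)+\max\{I(s),\ \kappa-h(\theta)\}\Big\}.$$
*Moreover, $E(\kappa)=0$ for $\kappa\le H$, and $0<E(\kappa)\le\kappa-H$ for $\kappa>H$.*

*Proof sketch.* See Appendix C. We expand $\phi$ in spherical harmonics. The lower bound traces degree $\theta d$ on the shell $|x|^2\approx sd$. The upper bound clips each harmonic block at the level where lost signal and privacy noise balance. ∎

### 3.4 Fixed dimension

**Theorem 6** (Optimal rate). *Fix $d$, and let $n\to\infty$ with $n^{-1/3}\le\epsilon\le1$. Then*
$$\sqrt{\mathcal R^*/n}=\Theta\!\left(\frac{(\log n)^{d/4}}{\epsilon n}\right).$$

*Proof sketch.* See Appendix D. About $(\log n)^{d/2}$ unit cubes are well populated, and each contributes $\Theta((\epsilon n)^{-2})$ to the squared error. ∎

## 4 Space partitioning

### 4.1 Data independent

The binning algorithm of Kreačić et al. cuts a cube into $J$ bins of width $w$ and adds $\mathrm{Lap}(2/\epsilon)$ noise to each count. It keeps the bins whose noisy count is at least $t$, and outputs their centers with weights proportional to the noisy counts.

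Their Theorem 5, from which their Gaussian bound is derived, takes $t=\frac8\epsilon\log\frac1\delta$ for a failure probability $\delta\le1/J$. Accordingly we allow every $t\ge\frac8\epsilon\log J$. We take the cube to be public, of edge at most $n$, and to contain the ball of radius $3\sigma\sqrt{\log n}$ around $c$. An empty output counts as error $1$.

**Theorem 7** (Exact rate of binning). *Fix $d$, let $n\to\infty$ with $n^{-1/3}\le\epsilon\le1$, and put*
$$\rho_n=\left(\frac{(\log n)^{d/2}}{\epsilon n}\right)^{2/(d+2)}.$$

*(i) For every choice of $w$ and $t\ge\frac8\epsilon\log J$, we have $\|\mathrm{KD}_Q-\mathrm{KD}_P\|_\infty=\Omega(\rho_n)$ with probability $1-o(1)$.*

*(ii) For $w\asymp\sqrt{\rho_n}$ and $t=\frac8\epsilon\log J$, we have $\mathrm{MMD}(P,Q)=O(\rho_n)$ with probability $1-o(1)$.*

Thus the exponent $1/(d+3)$ improves to $2/(d+2)$ and no further. For constant $\epsilon$, the rate $n^{-1/2}$ is beaten when $d=1$. It is missed by a factor $\sqrt{\log n}$ when $d=2$, and by a power of $n$ when $d\ge3$.

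*Proof sketch.* See Appendix E. There are two main sources of error.

- Rounding to centers spreads the distribution. This raises the kernel density by order $w^2$ wherever its Laplacian is positive.
- Filtering removes the tails, and normalization moves their mass inward.

We test at a point where both effects are positive, so they cannot cancel. ∎

### 4.2 Data dependent

**Definition 8.** A *top-down counting algorithm of depth $D$* fixes $D$ nested finite partitions of $\mathbb R^d$, independently of the data. It then makes a bounded number of queries. Query $s$ names a cell $b_s$ and a budget $\epsilon_s$, both of which may depend on earlier answers. It returns the number of records in $b_s$ plus $\mathrm{Lap}(1/\epsilon_s)$ noise. No cell is queried after one of its proper subcells, and $\sum_{s:\,x\in b_s}\epsilon_s\le\epsilon$ for every $x$. The output is any randomized function of the answers.

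With a public bounding cube, this covers both algorithms of Kreačić et al., including the adaptive KD-tree. It also covers a partition, or a nested family of partitions, drawn by data independent locality sensitive hashing, which they propose as a possible improvement.

**Theorem 9** (Threshold for trees). *Fix $\gamma>0$, let $d\to\infty$, and allow the algorithm to know $c$. If $\log(\epsilon^2n)\le(\frac12-\gamma)\,d\log d$, then every top-down counting algorithm of depth at most $e^d$ has $\mathcal R(\mathcal A,c)\ge1-o(1)$. If $\log(\epsilon^2n)\ge(\frac12+\gamma)\,d\log d$, then some algorithm of depth one has $\mathcal R(\mathcal A,c)=o(1)$.*

*Proof sketch.* See Appendix F. Cells of mass above roughly $1/N$ are too few to locate a typical record within the bandwidth. In the remaining cells, noise hides the fluctuation of the count. ∎

## 5 Conclusions and Future work

On Gaussian samples in high dimension, $n^{-1/2}$ is the optimal MMD until $\epsilon^2n$ reaches about $e^{dH}$. Trees of counts remain at that level until about $d^{d/2}$. In fixed dimension the optimum is nearly $1/(\epsilon n)$, and binning misses it by a power of $n$.

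Our upper bounds also hold for the uniform distance between kernel densities. Among the lower bounds, only Theorem 7 is claimed for that distance. We make no claim about the running time of Algorithm 1. It would be interesting to find matching upper bounds for mixtures with unknown components, and to extend Theorem 9 to trees whose cut positions depend on the data.

## A Auxiliary results

**Proof of Lemma 2.** Let $f_i$ be $f(p_i-c_i)$, translated by $c_i$ as an element of $\mathcal H$. The $f_i$ are independent and centered, and translation preserves the three quantities in the bound. Put
$$S=\sum_i\phi(p_i),\qquad\hat S=n\,\mathrm{KD}_{\mathcal A(P)},\qquad W_i=\hat S-S+\phi(p_i)-\mathbb E\phi(p_i).$$
Then $\mathbb E\|\hat S-S\|^2=n\mathcal R$, so Cauchy–Schwarz gives $\mathbb E\langle S-\hat S,\sum_if_i\rangle\le n\sqrt{\mathcal R}\,\|f\|_2$. Since $S-\hat S=\phi(p_i)-\mathbb E\phi(p_i)-W_i$, this becomes
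$$\mathbb E_0\langle f,\phi\rangle\le\sqrt{\mathcal R}\,\|f\|_2+\frac1n\sum_i\mathbb E\langle W_i,f_i\rangle.\tag{1}$$

Let $\hat S'$ be the output when $p_i$ is replaced by an independent copy. Let $W_i'$ be $W_i$ with $\hat S'$ in place of $\hat S$. Then $W_i'$ is independent of $p_i$, so $\langle W_i',f_i\rangle$ has mean zero. Condition on both datasets, and apply privacy to the positive and negative parts:
$$\mathbb E\langle W_i,f_i\rangle\le e^\epsilon\,\mathbb E\langle W_i',f_i\rangle_+-e^{-\epsilon}\,\mathbb E\langle W_i',f_i\rangle_-=\sinh(\epsilon)\,\mathbb E|\langle W_i',f_i\rangle|\le\sinh(\epsilon)\,\|f\|_*\,\mathbb E\|W_i'\|.$$
The vector $W_i'$ is the average of $\hat S'-S$ over $p_i$. Jensen's inequality and privacy give
$$\mathbb E\|W_i'\|^2\le\mathbb E\|\hat S'-S\|^2\le e^\epsilon n\mathcal R.$$
Since $e^{\epsilon/2}\sinh\epsilon\le2\epsilon$ for $\epsilon\le1$, we get $\mathbb E\langle W_i,f_i\rangle\le2\sqrt{N\mathcal R}\,\|f\|_*$. Substituting into (1) proves the first claim.

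For $(\epsilon,\delta)$-DP, note that $W_i$, $W_i'$ and $\hat S'-S$ have norm at most $2n$. The two uses of privacy acquire additive terms $4n\delta\|f\|_2$ and $4n^2\delta$, respectively. For $\delta\le n^{-3}$, both are absorbed by replacing $\sqrt{\mathcal R}$ with $\sqrt{\mathcal R}+4/n$. ∎

**Proof of Lemma 3.** The clipped mean has $\ell_1$ sensitivity at most $2C_1d\sqrt L/n$. As $\epsilon\sqrt n\ge1$, step 1 is $\epsilon/2$-DP when $C_2\ge4C_1$. Privacy follows by composition.

Let $\mathcal E_1$ be the event that nothing is clipped and the sample mean $\bar p$ satisfies $\|\bar p-c\|_1\le b/d$. Let $\mathcal E_2$ be the event that $|a-c|\le CL^4/\sqrt n$. For large constants, Gaussian and Laplace tail bounds show that both hold with probability $1-O(n^{-2})$. Since $\mathrm{MMD}\le2$, their failure adds $O(1/n)$ to the risk.

Projection does not increase the distance to the kernel density of the shifted sample. The error is therefore at most $1/n$, plus the error of $\mathrm{Sum}$ divided by $n$, plus
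$$T=\Big\|\frac1n\sum_ir(p_i-a)-\mathbb E_0r\Big\|.$$

Given $P\in\mathcal E_1$, the density of $a$ is at most $e^{1/d}$ times the Laplace density of scale $b$ centered at $c$. Hence $\mathbb E[T^2\mathbf 1_{\mathcal E_1\cap\mathcal E_2}]$ is at most $e^{1/d}$ times the largest value of $\mathbb ET^2$ over deterministic $a$ satisfying $\mathcal E_2$.

For such $a$, the points $p_i-a$ have law $\mu_{c-a}$. Its chi-square divergence from $\mu_0$ is
$$\chi^2=e^{|a-c|^2/\sigma^2}-1=O(L^8/n).$$
By Cauchy–Schwarz and $\|r\|\le1$,
$$\|\mathbb E_{\mu_{c-a}}r-\mathbb E_0r\|\le\chi\sqrt\beta,\qquad\mathbb E_{\mu_{c-a}}\|r\|^2\le\tau+\chi\sqrt\tau\le(\sqrt\tau+\chi)^2.$$
Thus $\sqrt{n\,\mathbb ET^2}\le\sqrt\tau+\chi+\chi\sqrt{n\beta}$. Minkowski's inequality completes the proof. ∎

**Lemma 10** (Pure private sums). *Let $v$ map records into the ball of radius $\rho$ in $\mathbb R^k$. Suppose its range is covered by at most $e^\Lambda$ balls of radius $1/n$, where $\Lambda\ge1$. For every $\epsilon'>0$ there is an $\epsilon'$-DP estimate of $\sum_{i\le n}v(p_i)$ with mean squared error at most $1+Ck\rho^2\Lambda/\epsilon'^2$ on every dataset.*

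*Proof.* We may take the centers of the covering balls to have norm at most $\rho$. Replace each $v(p_i)$ by the center $v'(p_i)$ of a ball containing it. This moves the sum by at most $1$. If all centers are zero we are done.

Otherwise put $A=4\rho\sqrt\Lambda$, and let $Y$ be the set of $y\in\mathbb R^k$ with $|\langle y,v'\rangle|\le A$ for every center $v'$. For a standard Gaussian vector $G$, define
$$p(g)=\Pr[g+G\in Y],\qquad M(g)=\mathbb E\big[e^{\langle G,g\rangle}\mathbf 1_Y(G)\big]=e^{|g|^2/2}p(g).$$
Let $\xi$ have density proportional to $1/M$, whose integrability is checked below. Output $\sum_iv'(p_i)+(2A/\epsilon')\xi$.

Replacing a record shifts the argument of $M$ by a vector whose inner product with every $y\in Y$ is at most $\epsilon'$ in absolute value. This changes $M$ by a factor at most $e^{\epsilon'}$, which proves privacy.

The vector $\xi$ is symmetric. Since $p\le1$,
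$$\mathbb E|\xi|^2=\frac{\mathbb E[|G|^2/p(G)]}{\mathbb E[1/p(G)]}\le\mathbb E\frac{|G|^2}{p(G)}.$$
By the Neyman–Pearson lemma, $\zeta=-\Phi^{-1}\circ p$ is 1-Lipschitz. This is the fact behind randomized smoothing (Cohen et al., 2019). A union bound gives
$$\mathbb E[1-p(G)]=\Pr[\sqrt2\,G\notin Y]\le e^{\Lambda-4\Lambda}<0.05.$$
By Markov's inequality, $p(G)\ge0.9$ with probability at least $1/2$, and in that case $\zeta(G)\le-1$. Gaussian isoperimetry now gives, for $s\ge0$,
$$\Pr[\zeta(G)>s-1]\le1-\Phi(s),\qquad\Pr[|G|>\sqrt{2k}+s]\le1-\Phi(s).$$
The expected product of two nonnegative variables with given laws is largest under the monotone coupling. So, for a standard normal $g$,
$$\mathbb E\frac{1+|G|^2}{p(G)}\le\mathbb E\frac{1+(\sqrt{2k}+g_+)^2}{\Phi(1-g_+)}\le Ck.$$
The last step uses $e^{-s^2/2}/\Phi(1-s)=O(se^{-s})$ as $s\to\infty$. This proves both integrability and the error bound. ∎

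We apply Lemma 10 to maps $v$ that equal a 1-Lipschitz function of $\phi(x)$ on a subset of $\{|x|^2\le CL\}$, and vanish elsewhere. A volume bound then gives $\Lambda=O(d\log(3n\sqrt{CL}))=O(L^2)$.

## B The sharp threshold

**Proof of Theorem 4.** The operator $\Sigma=\mathbb E_0\,\phi\otimes\phi$ has eigenvalues
$$\lambda_k=(1-q)^dq^{k_1+\dots+k_d},\qquad k\in\{0,1,\dots\}^d.$$
This is Mehler's formula; see Rasmussen and Williams (2006, Section 4.3.1). Let $\Pi_\lambda$ be the spectral projection of $\Sigma$ onto $[0,\lambda]$, and put
$$F(\lambda)=\mathbb E_0\|\Pi_\lambda\phi\|^2=\sum_{\lambda_k\le\lambda}\lambda_k.$$

Draw $k$ with probability $\lambda_k$. Its coordinates are independent geometric variables. Hence $\log(1/\lambda_k)$ is a sum of $d$ independent copies of a variable with mean $H$ and variance $V$. By the central limit theorem, uniformly in $\lambda$,
$$F(\lambda)=1-\Phi\!\left(\frac{\log(1/\lambda)-dH}{\sqrt{dV}}\right)+o(1).\tag2$$

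*Lower bound.* Take $\lambda=1/(dN)$ and $f=\Pi_\lambda(\phi-\mathbb E_0\phi)$. Every unit vector $v$ satisfies $\mathbb E_0\langle v,\Pi_\lambda\phi\rangle^2\le\lambda$. Hence $\|f\|_*\le\sqrt\lambda$ and $\|\Pi_\lambda\mathbb E_0\phi\|^2\le\lambda$. Also
$$\mathbb E_0\langle f,\phi\rangle=\|f\|_2^2\ge F(\lambda)-\lambda.$$
Lemma 2 and the inequality $x^2/(x+y)\ge x-y$ give
$$\sqrt{\mathcal R^*}\ge\sqrt{(F(\lambda)-1/d)_+}-2/\sqrt d.$$

*Upper bound.* For $\lambda>0$, take
$$\psi(x)=(\mathrm{Id}-\Pi_\lambda)\phi(x)\,\mathbf 1\{|x|^2\le CL\},$$
with $C$ so large that $\mu_0(|x|^2>CL)\le n^{-2}$. Its range has dimension at most $1/\lambda$, so Lemma 10 gives $\Delta\le1+O(L^2/(\lambda\epsilon^2))$. Moreover $\tau\le F(\lambda)+n^{-2}$ and $\beta\le(1-q)^d+n^{-2}$.

Our range of $n$ ensures that $L\le2d^2$ and $L^8/n\to0$. Lemma 3 yields
$$\sqrt{\mathcal R^*}\le e^{1/d}\sqrt{F(\lambda)}+\frac{CL}{\sqrt{\lambda N}}+CL^4\big((1-q)^{d/2}+n^{-1/2}\big).\tag3$$
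With $\lambda=L^3/N$, the right side is $\sqrt{F(\lambda)}+o(1)$.

In both bounds $\log(1/\lambda)=\log N+O(\log d)$, so (2) completes the proof. ∎

## C The exponent

**Proof of Theorem 5.** Let $D_\ell$ be the dimension of the spherical harmonics of degree $\ell$. Let $Y_\ell:S^{d-1}\to\mathbb R^{D_\ell}$ list a basis of them, orthonormal under the uniform probability measure, divided by $\sqrt{D_\ell}$. Then $|Y_\ell|=1$ and $\mathbb EY_\ell Y_\ell^\top=\mathrm{Id}/D_\ell$. Also $\mathbb EY_\ell=0$ for $\ell\ge1$.

Gegenbauer's expansion of $e^{\langle x,y\rangle}$ (DLMF 10.23.9) and the power series of the Bessel functions identify $\phi(x)$ with the orthogonal sum of the blocks
$$\phi_{\ell j}(x)=\sqrt{a_{\ell j}(|x|^2)}\;Y_\ell(x/|x|),\qquad a_{\ell j}(u)=D_\ell\,\frac{\Gamma(d/2)\,e^{-u}\,(u/2)^{\ell+2j}}{j!\,\Gamma(j+\ell+d/2)},\qquad\ell,j\ge0.$$
Comparing power series in $K(x,x)=1$ shows that $\sum_{\ell+2j=m}a_{\ell j}(u)=e^{-u}u^m/m!$.

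*Asymptotics.* Write $u=sd$, $\ell=\theta d$, $j=yd$ and $g(y)=y\log y-y$. By Stirling's formula, uniformly over $s>0$ and bounded $\theta,y$,
$$D_\ell=e^{dh(\theta)+o(d)},\qquad a_{\ell j}(u)=e^{d(h(\theta)-\tilde B(s,\theta,y))+o(d)},\tag4$$
where
$$\tilde B(s,\theta,y)=s-(\theta+2y)\log(s/2)+g(y)+g(y+\nu)-g(\tfrac12).$$
This function is convex in $y$. It is minimized when $y(y+\nu)=s^2/4$, and substitution gives the minimum $B(s,\theta)$. Under $\mu_0$, the density of $\log|x|^2$ at $\log(sd)$ is $e^{-dI(s)+o(d)}$, uniformly in $s$.

*Properties of $E$.* Since $a_{\ell j}\le1$, we have $B\ge h$, and so $E\ge0$. At $s=\sigma^2$ and $\theta=q/(1-q)$, we have $\sqrt{s^2+\nu^2}=s+\frac12$ and $\operatorname{arsinh}(\nu/s)=\log(1/q)$. At this point $I=0$ and $B=h=H$. Hence $E(\kappa)\le(\kappa-H)_+$.

*Lower bound.* Fix $s$ and $\theta$, and let $y$ be the minimizer above. Take $\ell=\lfloor\theta d\rfloor+1$ and $j=\lfloor yd\rfloor$. The shell $A=\{sd\le|x|^2\le sd+1\}$ has mass $\pi=e^{-dI(s)+o(d)}$. On it, $a_{\ell j}\ge\alpha$ for some $\alpha=e^{-d(B-h)+o(d)}$.

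Let $f$ equal $\mathbf 1_A(x)\,Y_\ell(x/|x|)$ in block $(\ell,j)$, and zero in all other blocks. Radius and direction are independent, so
$$\mathbb E_0f=0,\qquad\mathbb E_0\langle f,\phi\rangle\ge\pi\sqrt\alpha,\qquad\|f\|_2=\sqrt\pi,\qquad\|f\|_*\le\pi/\sqrt{D_\ell}.$$
Lemma 2 gives $\mathcal R^*\ge\frac19\alpha\min\{\pi,D_\ell/N\}$. Optimizing over $s$ and $\theta$ gives $\mathcal R^*\ge e^{-dE(\kappa)-o(d)}$.

*Upper bound.* Here $L=O(d)$. Discard all $x$ outside the region $e^{-CL}\le|x|^2\le CL$, and all blocks with $\ell+2j>C'L$. For large $C$ and $C'$, Gaussian and Poisson tail bounds show that the discarded part of $\phi$ has mean squared norm at most $n^{-2}$. There remain $O(L^2)$ blocks.

By (4), there is $W=e^{-dE(\kappa)+o(d)}$ such that every remaining block satisfies
$$a_{\ell j}(u)\min\{e^{-dI(u/d)},\,D_\ell/N\}\le W\qquad\text{for all }u>0.\tag5$$
Define $\psi$ by projecting each remaining block onto the ball of radius $\rho_\ell=\sqrt{WN/D_\ell}$.

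Wherever this projection changes a block, we have $a_{\ell j}(u)D_\ell/N>W$. There (5) forces $a_{\ell j}(u)e^{-dI(u/d)}\le W$. Integrating over $\log u$, which ranges over an interval of length $O(L)$, and summing over blocks gives
$$\beta\le\tau\le e^{o(d)}W+n^{-2}.$$

Release each block by Lemma 10, dividing the budget $\epsilon/2$ equally. Since $D_\ell\rho_\ell^2/\epsilon^2=nW$, we obtain $\Delta\le L^{O(1)}(1+nW)$. Lemma 3 now gives $\mathcal R^*\le e^{o(d)}(W+1/n)$. Finally $1/n\le1/N$ and $E(\kappa)\le\kappa$, so $\mathcal R^*\le e^{-dE(\kappa)+o(d)}$.

*Positivity.* For $\kappa>H$, apply (3) with $\lambda=e^{-d(H+\kappa)/2}$. Chernoff's bound makes $F(\lambda)$ exponentially small in $d$, and the other terms are exponentially small too. Hence $E(\kappa)>0$. ∎

## D Fixed dimension

**Proof of Theorem 6.** We show that $\mathcal R^*\asymp(\log n)^{d/2}/N$.

*Lower bound.* Let $\varrho$ be the density of $\mu_0$. Consider the unit lattice cubes on which $\varrho\ge1/N$. Since $N\ge n^{1/3}$, their number is $J\asymp(\log n)^{d/2}$. On each of them put $f=(\phi-\bar\phi)/\varrho$, where $\bar\phi$ is the Lebesgue average of $\phi$ over that cube. Put $f=0$ elsewhere.

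Let $v_0\in(0,1]$ be the integral of $\|\phi-\bar\phi\|^2$ over one cube. Then
$$\mathbb E_0f=0,\qquad\mathbb E_0\langle f,\phi\rangle=Jv_0,\qquad\|f\|_2^2\le NJ.$$
Convolution with $K$ has norm $(2\pi)^{d/2}$ on $L^2(\mathbb R^d)$. Hence every unit vector $v\in\mathcal H$ satisfies $\|v\|_{L^2(\mathbb R^d)}\le(2\pi)^{d/4}$. Subtracting cube averages does not increase this norm, so Cauchy–Schwarz gives $\|f\|_*\le(2\pi)^{d/4}\sqrt J$. Lemma 2 yields $\mathcal R^*=\Omega(J/N)$.

*Upper bound.* We use local expansions, as in Wagner et al. (2023), with a noise scale that depends on the degree. With probability $1-O(n^{-2})$, all records lie in a public family of $J'=O((\log n)^{d/2})$ unit cubes. Records outside these cubes are ignored.

For the cube with center $z$ there is an orthonormal basis $(e_{z,\alpha})$ of $\mathcal H$, indexed by multi-indices, such that
$$\phi(x)=\sum_\alpha e^{-|x-z|^2/2}\,\frac{(x-z)^\alpha}{\sqrt{\alpha!}}\;e_{z,\alpha}.$$
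Inside the cube, the coefficient of index $\alpha$ is at most $2^{-|\alpha|}/\sqrt{\alpha!}$ in absolute value. Keeping the terms with $|\alpha|\le C\log n$ loses norm at most $1/n$.

For each cube and each kept $\alpha$, sum the coefficient over the records in the cube. Add Laplace noise of scale $2\cdot4^d\,2^{-|\alpha|}/\epsilon$. Since $\sum_\alpha(\alpha!)^{-1/2}\le4^d$, this is $\epsilon$-DP. The noises are independent and centered, so their combination in $\mathcal H$ has mean squared norm $O(J'/\epsilon^2)$. Dividing by $n$ and applying step 3 of Algorithm 1 gives $\mathcal R^*=O(J'/N)$. ∎

## E Data independent binning

**Proof of Theorem 7.** Take $c=0$, and write $\mu=\mu_0$ with density $\varrho$. With probability $1-o(1)$ all records lie in the cube. We may therefore extend the grid to $\mathbb R^d$ when summing over records.

Let $c_b$, $v_b$ and $\eta_b$ be the center, count and noise of bin $b$. Call $b$ *light* if $\mathbb Ev_b\le t/12$, *heavy* if $\mathbb Ev_b\ge3t$, and *middle* otherwise. Because $t\ge\frac8\epsilon\log J$, Laplace and Chernoff bounds show that the following hold throughout the cube with probability at least $1-2/J$:

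- every bin has $|\eta_b|\le t/2$;
- light bins have $v_b<t/2$, and so are removed;
- heavy bins have $v_b>3t/2$, and so are kept.

On this event each kept bin has weight at most $2v_b$, so the total weight $Z$ is at most $2n$. Put $\vartheta=t/(nw^d)$.

*Reduction.* It suffices to prove (i), with a constant depending only on $d$ and $\sigma$, along subsequences on which $w$ and $\vartheta$ converge in $[0,\infty]$.

If $\mathrm{KD}_{Q_k}\to\mathrm{KD}_\mu$ uniformly, then $Q_k\to\mu$ weakly, by Scheffé's lemma and characteristic functions. So measures supported on grids of width bounded below have kernel densities bounded away from $\mathrm{KD}_\mu$. The same is true of measures supported on a fixed bounded set. Meanwhile $\|\mathrm{KD}_P-\mathrm{KD}_\mu\|_\infty\to0$ in probability.

This proves (i) if $w\not\to0$. If $w\to0$ but $\vartheta\not\to0$, then $J\to\infty$ and all bins that are not light lie in a bounded set, so (i) follows again. From now on, assume $w\to0$ and $\vartheta\to0$.

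*Decomposition.* Fix $y$ with $|y|^2=2d(1+\sigma^2)$. The Laplacian of $\mathrm{KD}_\mu$ is positive at $y$. With $g(x)=K(x,y)-\mathrm{KD}_P(y)$,
$$Z\,(\mathrm{KD}_Q-\mathrm{KD}_P)(y)=\sum_bv_b\,g(c_b)\ -\sum_{b\text{ removed}}v_b\,g(c_b)\ +\sum_{b\text{ kept}}\eta_b\,g(c_b).\tag6$$

*Rounding.* Let $F=K(\cdot,y)$, and let $[p]$ be the center of the bin containing $p$. The first sum in (6) equals $\sum_i(F([p_i])-F(p_i))$. Its standard deviation is $O(w\sqrt n)$. Taylor expansion of $F$ and $\varrho$ at each center, followed by integration by parts, gives
$$\mathbb E\big[F([p])-F(p)\big]=-\frac{w^2}{12}\int\Big(\nabla F\cdot\nabla\varrho+\tfrac12\varrho\,\nabla^2F\Big)+o(w^2)=\frac{w^2}{24}\,\nabla^2\mathrm{KD}_\mu(y)+o(w^2),$$
where $\nabla^2$ is the Laplacian. So the mean of the first sum is positive and of order $nw^2$.

*Filtering.* Removed bins are not heavy. As $\vartheta\to0$, they leave every bounded set. With probability $1-o(1)$, they all satisfy $g(c_b)\le-\frac12\mathrm{KD}_\mu(y)$. The second term of (6), with its sign, is therefore at least a positive constant times the number of records in light bins.

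*Noise.* Since $\vartheta\ge1/n$, the bins that are not light lie in the cube, and their number is $J_0=O(w^{-d}(\log n)^{d/2})$. The sum over heavy bins is centered given $P$, so it is $O_P(\sqrt{J_0}/\epsilon)$. If there are $J_1$ middle bins, they contribute $O_P(J_1/\epsilon)$.

*Case 1: $w\ge n^{-1/(10d)}$.* The noise is $O_P(J_0/\epsilon)=o_P(nw^2)$, and $w\sqrt n=o(nw^2)$. So (6) is $\Omega(nw^2)$. Since $w^2/\rho_n\to\infty$, part (i) follows.

*Case 2: $w<n^{-1/(10d)}$.* Now $t=\Omega(\epsilon^{-1}\log n)$. The density $\varrho$ varies by a factor $1+o(1)$ on each bin within distance $O(\sqrt{\log n})$ of the origin. The Gaussian tail satisfies $\mu(\varrho\le\vartheta)\asymp\vartheta(\log\frac1\vartheta)^{d/2-1}$. Hence the expected numbers of records in light bins, and in all bins that are not heavy, are both of order
$$M=n\vartheta\,(\log\tfrac1\vartheta)^{d/2-1}=t\,w^{-d}(\log\tfrac1\vartheta)^{d/2-1}.$$
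Since $M\to\infty$, the actual numbers are also of this order with probability $1-o(1)$.

We have $J_1=O(M/t)$, so $J_1/\epsilon=O(M/\log n)$. Also $\sqrt{J_0}/\epsilon=o(M)$, because $w^{-d}\ge n^{1/10}$. Thus (6) is at least
$$\Omega(nw^2+M)-O_P(w\sqrt n).$$

If $w^2\le\rho_n$, then $\vartheta=\Omega(\rho_n(\log n)^{1-d/2})$. The function $\vartheta(\log\frac1\vartheta)^{d/2-1}$ increases near zero, so $M=\Omega(n\rho_n)$. Hence in all cases $nw^2+M=\Omega(nw^2+n\rho_n)$. This dominates $w\sqrt n$ because $n\rho_n\to\infty$. Dividing by $Z\le2n$ proves (i).

*Part (ii).* These parameters fall under Case 2, with $\log J\asymp\log n$ and $M\asymp n\rho_n$. Use (6) with the $\mathcal H$-valued function $g=\phi-\mathrm{KD}_P$, which has norm at most $2$.

The derivatives of $\phi$ of each fixed order are bounded. The same expansion therefore bounds the rounding term by $O(nw^2)+O_P(w\sqrt n)$. The filtering term is $O(M)$, and the noise is $o_P(M)$. These last two estimates also give $Z=n-O(M)\ge n/2$. Hence $\mathrm{MMD}(P,Q)=O(\rho_n)$ with probability $1-o(1)$. ∎

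## F Data dependent trees

**Proof of Theorem 9.** Take $c=0$ and $\mu=\mu_0$. Condition on the partitions and on all randomness of the algorithm other than the Laplace noise.

*The tracing function.* Call a cell *big* if its mass exceeds $\pi_0=1/(dN)$. There are at most $DdN$ big cells. Any two are nested or disjoint, so they cut $\mathbb R^d$ into at most $1+DdN$ atoms. Let $f$ be $\phi$ minus its conditional mean on each atom. Then $\|f(x)\|\le2$, and $f$ integrates to zero over $\mathbb R^d$ and over every big cell.

A ball of radius $u$ has mass at most $(eu^2/(d\sigma^2))^{d/2}$. Splitting pairs of points according to whether they are within distance $u$, we get
$$\mathbb E_0\langle f,\phi\rangle=\|f\|_2^2=1-\sum_{\text{atoms }A}\frac1{\mu(A)}\iint_{A\times A}K\,d\mu\,d\mu\ \ge\ 1-e^{-u^2/2}-(1+DdN)\Big(\frac{eu^2}{d\sigma^2}\Big)^{d/2}.$$
With $u^2=d^\gamma$, the right side is $1-o(1)$.

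*The influence of one record.* We bound $\mathbb E\langle W_i,f_i\rangle$ in (1). Let $\mathbb E^\circ$ refer to the run in which record $i$ is left out of every count. Fix the other records. Relative to this run, the answers obtained when $p_i=x$ have likelihood ratio
$$\mathcal L(x)=\prod_{s:\,x\in b_s}\ell_s\ \in\ [e^{-\epsilon},e^\epsilon].$$
Here $\ell_s\in[e^{-\epsilon_s},e^{\epsilon_s}]$ is a ratio of two Laplace densities, and it does not depend on $x$. Under $\mathbb E^\circ$, given the earlier answers, it has mean $1$ and variance at most $3\epsilon_s^2$. We have
$$\mathbb E\langle W_i,f_i\rangle=\mathbb E^\circ\langle W_i,U\rangle,\qquad U=\int\mathcal L\,f\,d\mu.$$

Reveal the answers one at a time, and let $\mathcal L_s$ be the partial product. By the top-down rule, each earlier queried cell contains $b_s$ or is disjoint from it. So $\mathcal L_{s-1}$ is constant on $b_s$. Therefore $U$ is the final value of a martingale that starts at zero and has increments
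$$(\ell_s-1)\,\mathcal L_{s-1}(b_s)\int_{b_s}f\,d\mu.$$
The integral vanishes if $b_s$ is big. Otherwise its squared norm is at most $4\pi_0\,\mu(b_s)$. The budget constraint gives $\sum_s\epsilon_s^2\,\mu(b_s)\le\epsilon^2$, and so $\mathbb E^\circ\|U\|^2\le C\pi_0\epsilon^2$.

As before, $W_i$ is the average over $x\sim\mu$ of $\hat S-\sum_{k\ne i}\phi(p_k)-\phi(x)$. Jensen's inequality and $\mathcal L\ge e^{-\epsilon}$ give $\mathbb E^\circ\|W_i\|^2\le e^\epsilon n\mathcal R$, after averaging over the other records. Hence
$$\mathbb E\langle W_i,f_i\rangle\le C\sqrt{\pi_0N\mathcal R}=C\sqrt{\mathcal R/d}.$$
Inequality (1) becomes $\|f\|_2^2\le\sqrt{\mathcal R}\,(\|f\|_2+C/\sqrt d)$. Thus $\mathcal R\ge1-o(1)$.

*The converse.* Take a grid of width $w=1/(\sqrt d\log d)$. The number of bins meeting the ball $|x|\le2\sigma\sqrt d$ is
$$J=e^{O(d)}w^{-d}=e^{(1/2+o(1))\,d\log d}.$$
Treat the rest of space as one cell. Let $\psi(x)=\phi([x])$ on these $J$ bins, and $\psi=0$ elsewhere.

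Estimate $\frac1n\sum_i\psi(p_i)$ from their counts with $\mathrm{Lap}(2/\epsilon)$ noise. Add $\mathbb E_0(\phi-\psi)$ and apply step 3 of Algorithm 1. The risk is at most
$$dw^2+\mu(|x|>2\sigma\sqrt d)+8J/N+o(1),$$
which tends to zero when $\log N\ge(\frac12+\gamma)\,d\log d$. ∎
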